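# A Short Proof of the Oracle Inequality for Dictionary-Based Operator Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamical Operator Dictionary Learning (DOODL) estimates an evolution operator from a short trajectory by searching over combinations of learned spectral atoms. Its main guarantee, due to Germain, Chemlal, Flamary, Kostic and Lounici, is an oracle inequality for β-mixing data. We give a short, self-contained proof based on one observation: when a weighted sum of products is clipped at one, its expectation grows by at most one mixing coefficient per block. No covariance inequality, coupling lemma or concentration theorem is invoked. The resulting bound has explicit constants and the original confidence level, and it needs only the plain variance of the loss. We also show that the original statement is false if read literally: its constant must grow with the range of the loss, and a lower-order term cannot always be omitted. We prove the inequality with these corrections for every sample size and confidence level, and give explicit conditions under which the remainder disappears.

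## 1 Introduction

Operator representations turn the study of nonlinear dynamics into a linear regression problem in a space of observables. The data for this regression usually come from a single trajectory, so they are both scarce and dependent. A statistical guarantee must therefore account for the size of the search space and for the memory of the process.

**Estimation of dynamical operators.** Guarantees for one system observed along a trajectory are developed in [2, 3]. DOODL [1] shares information between systems. It learns a dictionary from training systems and fits only a vector of simplex coordinates to a new trajectory. The main theorem of [1] bounds the excess risk of this fit. Later works study shared function spaces [4] and linear combinations of lag operators [5], which lead to different estimators.

**Learning from mixing data.** The classical approach compares separated blocks of a trajectory with independent blocks [6, 7], and then applies an inequality for independent variables. It underlies general regression bounds [8] and, under further assumptions, fast rates [9, 10]. The proof in [1] follows this approach. After regularity and entropy lemmas for the decoder, it treats the i.i.d. case. It then combines the Davydov–Rio covariance inequality [11], a blocking lemma from [2], Bernstein's inequality and a two-sided union bound.

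**Exponential moments.** Weighted sums of products of nonnegative variables with mean at most one are a basic tool in sequential testing [12]. The scalar estimate that we use to build such variables comes from the classical proof of Bernstein's inequality [13]. That the lower tail of a nonnegative variable can be controlled without an upper bound is also well known; see Maurer [14].

**Research gap.** We know of no proof of the DOODL oracle inequality other than the one in [1]. That proof rests on three external probabilistic results. Its last step also drops the linear term of Bernstein's inequality and the scale factor in front of $\log(1/\delta)$, which leaves the exact range of validity unclear.

**Contribution.** We run the block replacement argument of [6, 7] directly on a clipped sum of products (Lemma 4). One induction then handles the dependence, the union over candidates and the tail bound together. Within a block, the triangle inequality in $L^2$ suffices. From [1] we keep the use of a net and the elementary Lipschitz estimate for the loss, but we rely on none of its lemmas.

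This gives Theorem 1, and Corollary 2 restates it in the form used in [1]. The literal statement of [1], with a universal constant and no remainder, cannot be proved: Proposition 3 gives two counterexamples within the DOODL model.

## 2 Background

**Dictionaries and decoder.** Let $\mathcal H=\mathbb C^p$. An atom is a triple $(\mathbf\Lambda,\mathbf L,\mathbf R)\in\mathbb C^r\times(\mathbb C^{p\times r})^2$ with $\mathbf L^*\mathbf R=I_r$. It represents the operator $\mathbf R\operatorname{Diag}(\mathbf\Lambda)\mathbf L^*$.

Given $d$ atoms and a point $\alpha$ of the simplex $\Delta^{d-1}$, let $(\mathbf\Lambda_\alpha,\mathbf L_\alpha,\mathbf R_\alpha)$ be their weighted average. The decoder of [1] replaces $\mathbf L_\alpha$ by the nearest matrix, in Frobenius norm, that is bi-orthogonal to $\mathbf R_\alpha$. With $\mathbf R^+=(\mathbf R^*\mathbf R)^{-1}\mathbf R^*$, the decoded operator is

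$$
G_\alpha=\mathbf R_\alpha\operatorname{Diag}(\mathbf\Lambda_\alpha)\big[\mathbf R_\alpha^++\mathbf L_\alpha^*(I-\mathbf R_\alpha\mathbf R_\alpha^+)\big].\tag{1}
$$

**Mixing.** The coefficient $\beta(\tau)$ is the supremum over $t$ of the total variation distance between the joint law of $\big((X_s)_{s\le t},(X_s)_{s\ge t+\tau}\big)$ and the product of its two marginals. Here total variation means the largest difference in the probability of an event. By integration over level sets, replacing the future by an independent copy changes the expectation of any $[0,1]$-valued function by at most $\beta(\tau)$.

## 3 Dictionary-Based Operator Estimation

**Problem setting and assumptions.** The test trajectory $(X_t)_{t\le n+1}$ is stationary, β-mixing and independent of the training data. We condition on the training data, so the learned dictionary $\hat{\mathcal G}$ is fixed. As in [1], the feature map satisfies $\kappa=\sup_x\|\phi(x)\|<\infty$, and we assume:

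**(WC)** The matrix $\mathbf R_\alpha$ has rank $r$ for every $\alpha\in\Delta^{d-1}$.

On $\mathbb G=\{G_\alpha:\alpha\in\Delta^{d-1}\}$, define

$$
\ell_t(G)=\|\phi(X_{t+1})-G^*\phi(X_t)\|^2,\qquad \mathcal R(G)=\mathbb E\,\ell_t(G),\qquad \hat{\mathcal R}(G)=\frac1n\sum_{t=1}^n\ell_t(G).
$$

The estimator $\hat G=G_{\hat\alpha}$ minimizes $\hat{\mathcal R}$ on $\mathbb G$. Let $\mathcal R^\star$ be the smallest risk attainable with the oracle dictionary, and put $\operatorname{bias}(\hat{\mathcal G})=\min_{\mathbb G}\mathcal R-\mathcal R^\star$. We leave aside the trivial cases in which $\kappa=0$ or $\mathbb G$ is a single point.

### 3.1 The quantities in the bound

**Size of the model.** Under (WC), formula (1) is smooth in a neighborhood of the compact convex set $\Delta^{d-1}$. Hence $M=\max_\alpha\|G_\alpha\|_{\rm op}$ is finite, and so is the Lipschitz constant $L=L_{\rm dec}$ of the decoder from $\ell^1$ to the operator norm. All losses lie in $[0,B]$, where

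$$B=(1+M)^2\kappa^2.$$

In [1], $M$ is the largest norm of an atom and is asserted to bound every $G_\alpha$. The two definitions agree whenever that assertion holds (see Appendix B.3).

**Intrinsic dimension.** This notion is not formally defined in [1], where it is used only as a covering exponent. We define $m$ as the least number $m\ge1$ such that, in operator norm,

$$
\mathbb G\text{ contains an }L\eta\text{-net with at most }(3/\eta)^m\text{ points, for every }\eta\in(0,1].\tag{2}
$$

Lemma 5 proves that $m\le d-1$. The diameter $D$ of $\mathbb G$ is at most $2L$, so any volumetric bound $(CD/\varepsilon)^{m'}$ with $m'\ge1$ gives $m\le m'\max\{1,\log_3(2C)\}$. The choice of convention therefore affects only constants.

**Moments and sample size.** For an integer block length $1\le\tau\le n/2$, let $N=n_{\rm eff}=\lfloor n/(2\tau)\rfloor$ and

$$
\sigma^2=\sup_{\mathbb G}\operatorname{Var}\ell_t,\qquad v=\sup_{\mathbb G}\mathbb E\,\ell_t^2,\qquad \rho=\sup_{\mathbb G}\mathcal R,\qquad \sigma_{\rm eff}^2=\sigma^2+4v\sum_{s=1}^{\tau-1}\beta(s).
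$$

Note that $\sigma\le B$ and $\rho\le\sqrt v\le B$. Finally, set

$$
A=\max\{3,\;ML(1+M)\kappa^2\sqrt N\},\qquad H=m\log A,\qquad \Gamma=\sigma_{\rm eff}^2H+\log(1/\delta).
$$

The floor on $A$ is not written in [1], but without a floor $\Gamma$ can be negative. The inequality stated in [1] is that, for a numerical constant $c'$, with probability at least $1-\delta-2(N-1)\beta(\tau)$,

$$
\mathcal R(\hat G)-\mathcal R^\star\le\operatorname{bias}(\hat{\mathcal G})+c'\sqrt{\Gamma/N}.\tag{P}
$$

### 3.2 Statistical guarantees

**Theorem 1 (Oracle inequality).** *In the setting above, fix an $\varepsilon$-net $\mathbb G_\varepsilon\subset\mathbb G$ with at most $e^h$ points. Let $\delta\in(0,1)$ and $u_0=\log(4/\delta)$. With probability at least $1-\delta-2(N-1)\beta(\tau)$,*

$$
\mathcal R(\hat G)-\mathcal R^\star\le\operatorname{bias}(\hat{\mathcal G})+8\sigma\sqrt{\frac{h+u_0}{N}}+\frac{2\rho h+4Bu_0}{N}+4(1+M)\kappa^2\varepsilon .
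$$

**Corollary 2 (Original form).** *Let $\bar B=\max\{1,B\}$. For every $N\ge1$ and $\delta\in(0,1)$, with the same probability,*

$$
\mathcal R(\hat G)-\mathcal R^\star\le\operatorname{bias}(\hat{\mathcal G})+22\bar B\sqrt{\Gamma/N}+r_N,\tag{3}
$$

*where*

$$
r_N=6\rho\min\Big\{1,\frac HN\Big\}+\frac{6B}{N}+\frac{4}{MA\sqrt N}.
$$

*Moreover, (P) holds with $c'=48\bar B$ and no remainder in each of the following cases:*

- *(i) $\sqrt\Gamma\ge\max\{H/\sqrt N,\ 1/(MA)\}$;*
- *(ii) $\sum_{s=1}^{\tau-1}\beta(s)\ge1/4$, $\ \delta\le3/4$ and $MA\ge1$.*

**Discussion.** For a fixed dictionary and feature map, $r_N=O(\log N/N)$. The right side of (i) is $O(\log N/\sqrt N)$, so (i) holds for each fixed $\delta\in(0,1)$ once $N$ is large. The requirement $\sqrt\Gamma\ge H/\sqrt N$ says that the linear term discarded in [1] is indeed of lower order.

Case (ii) covers short trajectories, since $MA\ge1$ is automatic when $M\ge1/3$. Its mixing condition holds for every $\tau\ge2$ when the states are overlapping windows of a process with non-atomic marginals, because then $\beta(1)=1$. The Langevin experiments of [1] use such windows. This case relies on the proof being one-sided: in the linear term, the entropy is multiplied by $\rho$ instead of $B$.

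Theorem 1 involves $\sigma$ and not $\sigma_{\rm eff}$. The sample size $N$ already counts each block as one observation, and an average of variables with variance at most $\sigma^2$ has variance at most $\sigma^2$, whatever their dependence. This is why no covariance inequality is needed. The complete proof is in Appendix A.

## 4 Necessity of the Corrections

Inequality (3) differs from (P) by the factor $\bar B$ and by the remainder. Neither can be removed in general, even for independent data.

**Proposition 3 (Counterexamples).** *Consider i.i.d. trajectories, $\tau=1$, and dictionaries satisfying (WC) for which $M$ is attained at an atom.*

- *(a) Fix $B\ge4$. If (P) holds for all such instances that have this value of $B$ and satisfy (i), then $c'\ge B/5$.*
- *(b) For every $c'$, there is such an instance with $\kappa=\sqrt2$, $M=3$ and $\delta=1/2$ for which (P) is false.*

Part (a) shows that the constant $48\bar B$ has the right order for large $B$. Part (b) shows that letting $c'$ depend on $M$, $\kappa$ and $\delta$ is not enough to repair (P). The floor on $A$ is inactive in both examples. They are constructed in Appendix B and play no role in the proof of the oracle inequality.

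## 5 Conclusion

The DOODL oracle inequality, in corrected form, follows from the definition of β-mixing, one clipped induction and a scalar exponential bound. The argument uses only boundedness and a net, so it applies to any Lipschitz decoder. It does not address the size of the dictionary bias. We also do not claim that the two $O(1/N)$ terms of $r_N$ are necessary.

## Appendix A Statistical Guarantees

### A.1 Setup and notation

Let $G_\circ$ minimize $\mathcal R$ on the compact set $\mathbb G$. By the definition of the bias, the quantity to be bounded is

$$
\mathcal E:=\mathcal R(\hat G)-\mathcal R^\star-\operatorname{bias}(\hat{\mathcal G})=\mathcal R(\hat G)-\mathcal R(G_\circ).
$$

It always satisfies $0\le\mathcal E\le\rho\le B$.

### A.2 Technical results

**Lemma 4 (Clipped products).** *Let $J_1,\dots,J_N$ be time intervals with $\min J_k-\max J_{k-1}\ge\tau$. For each $i$ in a finite set, let $w_i\ge0$, and let $Z_{k,i}\ge0$ be a function of $(X_t)_{t\in J_k}$ with $\mathbb EZ_{k,i}\le1$. Then*

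$$
\mathbb P\Big(\max_i\,w_i\prod_{k=1}^NZ_{k,i}\ge1\Big)\le\sum_iw_i+(N-1)\beta(\tau).
$$

*Proof.* Put $W_k=\sum_iw_i\prod_{j\le k}Z_{j,i}$. The probability is at most $\mathbb E\min\{1,W_N\}$, and $\mathbb E\min\{1,W_1\}\le\sum_iw_i$. For $k\ge2$, form $W_k'$ from $W_k$ by replacing $(X_t)_{t\in J_k}$ with an independent copy. Given the earlier blocks, $W_k'$ has mean at most $W_{k-1}$. Hence

$$
\mathbb E\min\{1,W_k\}\le\mathbb E\min\{1,W_k'\}+\beta(\tau)\le\mathbb E\min\{1,W_{k-1}\}+\beta(\tau),
$$

and the claim follows by induction. ∎

The next lemma is the usual volume comparison. It serves only to confirm that $m\le d-1$.

**Lemma 5 (Nets).** *Property (2) holds with exponent $d-1$.*

*Proof.* Take points $\alpha_i\in\Delta^{d-1}$ at mutual $\ell^1$ distances greater than $\eta$. The simplex has diameter $2$, so the sets $\alpha_i+\frac\eta2\Delta^{d-1}$ are disjoint. They lie in $(1+\frac\eta2)\Delta^{d-1}$, so by volume there are at most $(1+2/\eta)^{d-1}\le(3/\eta)^{d-1}$ of them. A maximal such family is an $\eta$-net of the simplex, and its image is an $L\eta$-net of $\mathbb G$. ∎

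### A.3 Main results

**Proof of Theorem 1.**

**Step 1: Reduction to one-sided deviations.** For operators in $\mathbb G$, each residual $\phi(X_{t+1})-G^*\phi(X_t)$ has norm at most $(1+M)\kappa$. Therefore

$$|\ell_t(G)-\ell_t(G')|\le2(1+M)\kappa^2\|G-G'\|_{\rm op}.$$

Choose $G\in\mathbb G_\varepsilon$ within $\varepsilon$ of $\hat G$. Since $\hat{\mathcal R}(\hat G)\le\hat{\mathcal R}(G_\circ)$,

$$
\mathcal E\le\big[\mathcal R(G)-\hat{\mathcal R}(G)\big]+\big[\hat{\mathcal R}(G_\circ)-\mathcal R(G_\circ)\big]+4(1+M)\kappa^2\varepsilon.\tag{4}
$$

Each bracket is an average $\bar f=\frac1n\sum_tf_t$, with $f$ taken from the following fixed finite list. To each $f$ we attach an upper bound $b$ and a level $u$.

| $f_t$ | $b$ | $u$ |
|---|---|---|
| $\mathcal R(G)-\ell_t(G)$, for each $G\in\mathbb G_\varepsilon$ | $\rho$ | $h+u_0$ |
| $\ell_t(G_\circ)-\mathcal R(G_\circ)$ | $B$ | $u_0$ |

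In every case $\mathbb Ef_t=0$, $\mathbb Ef_t^2\le\sigma^2$ and $f_t\le b$. The levels satisfy $\sum_fe^{-u}\le\delta/2$. If $\sigma=0$, both brackets vanish almost surely, so assume $\sigma>0$.

**Step 2: One factor per block.** Since $2N\tau\le n\le4N\tau$, we can split $\{1,\dots,n\}$ into consecutive intervals $I_1,\dots,I_{2N}$ with lengths between $\tau$ and $2\tau$. For each $f$, set

$$
Y_k=\frac{2N}{n}\sum_{t\in I_k}f_t,\qquad \lambda=\frac1{2b+2\sigma\sqrt{N/u}},\qquad Z_{k,f}=\exp(\lambda Y_k-4\lambda^2\sigma^2).
$$

Because $2N|I_k|/n\le2$, we have $Y_k\le2b$, and so $\lambda Y_k\le1$. For the same reason, the triangle inequality in $L^2$ gives $\mathbb EY_k^2\le4\sigma^2$. The inequality $e^s\le1+s+s^2$, valid for all $s\le1$, now yields

$$\mathbb EZ_{k,f}\le(1+4\lambda^2\sigma^2)e^{-4\lambda^2\sigma^2}\le1.$$

**Step 3: Conclusion.** The factor $Z_{k,f}$ depends on the states at times $J_k=I_k\cup\{\max I_k+1\}$, and $\min J_{k+2}-\max J_k=|I_{k+1}|\ge\tau$. Apply Lemma 4 with weights $e^{-u}$, once to the odd blocks and once to the even blocks. With probability at least $1-\delta-2(N-1)\beta(\tau)$, both products are smaller than $e^u$ for every $f$.

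Multiplying them and taking logarithms gives $2N\lambda\bar f-8N\lambda^2\sigma^2<2u$. Hence

$$
\bar f<4\lambda\sigma^2+\frac{u}{\lambda N}\le4\sigma\sqrt{\frac uN}+\frac{2bu}{N}.
$$

Insert this bound in both brackets of (4) and use $\rho\le B$. ∎

**Proof of Corollary 2.** Write $s=\sqrt{\Gamma/N}$. We may assume $s\le1$, since $\mathcal E\le B$. Apply Theorem 1 to the net (2) with $\eta=A^{-2}$. As $A\ge3$, we may take $h=3H$, and $\log4\le2H$. Then

$$
\sigma^2(h+u_0)\le5\bar B^2\Gamma,\qquad \frac{4Bu_0}{N}\le\frac{6B}{N}+4Bs,\qquad 4(1+M)\kappa^2\frac{L}{A^2}\le\frac{4}{MA\sqrt N}.
$$

Since $8\sqrt5+4\le22$, this proves (3) when $H\le N$. When $H>N$, (3) follows from $\mathcal E\le\rho$.

In case (i), $H\ge1$ gives $r_N\le12Bs+4s$. In case (ii), we have $\rho^2\le v\le\sigma_{\rm eff}^2$, so

$$\rho\min\{1,H/N\}\le\rho\sqrt{H/N}\le s.$$

Also $\Gamma\ge\log(4/3)>1/4$, so $1/\sqrt N\le2s$, and therefore $r_N\le6s+12Bs+8s$. In both cases $r_N\le26\bar Bs$, which gives (P) with $c'=48\bar B$. ∎

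## Appendix B Counterexamples

In both parts of Proposition 3, $n$ is even, $N=n/2$, $\beta\equiv0$ and $\sigma_{\rm eff}=\sigma$.

### B.1 The scale factor: proof of Proposition 3(a)

Let the $X_t$ be independent uniform signs, and let $\phi(x)=\kappa xe_1\in\mathbb C^2$. Take the two atoms $(\pm1,e_1,e_1)$. Then $\mathbb G=\{g\,e_1e_1^*:g\in[-1,1]\}$, $M=L=m=1$ and $B=4\kappa^2$. The risk is $\kappa^2(1+g^2)$.

With probability $2^{-n}$ all $n+1$ signs agree. On this event $\hat g=1$ and $\mathcal E=\kappa^2$. For $\delta=2^{-n-1}$, (P) therefore requires $\kappa^2\le c'\sqrt{\Gamma/N}$. As $n\to\infty$, condition (i) holds and $\Gamma/N\to2\log2$. Thus $c'\ge\kappa^2/\sqrt{2\log2}>B/5$. ∎

### B.2 The remainder: proof of Proposition 3(b)

We build a dictionary that can fit any $n$ observed states, although all of its losses have vanishing variance. Fix $n$ and let an integer $K>n$ tend to infinity. Implied constants may depend on $n$.

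**Trajectory.** Let the $X_t$ be independent and uniform on the $K$-th roots of unity. Let $\mathcal P_K$ be the space of polynomials in $\xi$ of degree less than $K$, with the Euclidean norm on coefficients. For each root of unity $x$, define $\psi_x\in\mathcal P_K$ by $\langle f,\psi_x\rangle=f(x)/\sqrt K$. These vectors form an orthonormal basis. Take $\mathcal H=\mathbb C^2\oplus\mathcal P_K$ and $\phi(x)=e_1\oplus\psi_x$, so that $\kappa=\sqrt2$.

**Dictionary.** For a polynomial $q$ of degree $n$, let $T_q:\mathcal P_{K-n}\to\mathcal P_K$ be multiplication by $q$. Put $\theta=2^{-n-2}$ and $q_0=\xi^n$. Let $q_1,\dots,q_{4n}$ be the polynomials $\theta\xi^n+\omega\xi^i$, for $0\le i<n$ and $\omega^4=1$. Atom $j$ is

$$
\mathbf R_j=I_2\oplus T_{q_j},\qquad \mathbf L_j^*=\mathbf R_j^+,\qquad \mathbf\Lambda_j=(\mu_j,3,1,\dots,1),
$$

where $\mu_0=1$ and $\mu_j=1/2$ for $j\ge1$.

Every $q=\sum_j\alpha_jq_j$ has leading coefficient at least $\theta$, so (WC) holds. Let $\Pi$ be the orthogonal projector onto the range of $T_q$, which has codimension $n$. By (1),

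$$
G_\alpha=\tfrac{1+\alpha_0}{2}\oplus3\oplus Q,\qquad Q=\Pi+T_q\Big(\sum_j\alpha_jT_{q_j}^+\Big)(I-\Pi).
$$

We have $\|T_q\|\le1+\theta$ and $\|T_{q_j}^+\|\le1/(1-\theta)$, so $Q$ and $I-Q$ both have norm less than $3$. Hence $M=3$, attained at every atom.

**Risk and variance.** The loss is

$$
\ell_t(G_\alpha)=\tfrac14(1-\alpha_0)^2+\|\psi_{X_{t+1}}-Q^*\psi_{X_t}\|^2.
$$

The second term differs from $2$ by at most $2\cdot\mathbf 1\{X_t=X_{t+1}\}+6\|(I-Q^*)\psi_{X_t}\|$. Since $I-Q$ has rank at most $n$,

$$\mathbb E\|(I-Q^*)\psi_{X_t}\|^2=\|I-Q\|_F^2/K\le9n/K.$$

Consequently, uniformly in $\alpha$,

$$
\mathcal R(G_\alpha)=2+\tfrac14(1-\alpha_0)^2+o(1),\qquad \sigma^2=O(1/K).\tag{5}
$$

**Entropy term.** If $f\in\mathcal P_{K-1}$ and $z\in\mathbb C$, then $\|f\|\le K\|(\xi-z)f\|$. To see this, solve for the coefficients of $f$ from the top when $|z|\le1$, and from the bottom otherwise. This writes $f$ as a sum of at most $K$ contractions applied to $(\xi-z)f$.

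Factoring $q$ therefore gives $\|T_q^+\|\le K^n/\theta$. Differentiating $\Pi=T_q(T_q^*T_q)^{-1}T_q^*$ and the formula for $Q$ then shows that $L$ is at most polynomial in $K$. The first eigenvalue gives $L\ge1/4$, so the floor on $A$ is inactive. Since $m\le4n$, we obtain $H=O(\log K)$. For $\delta=1/2$, (5) yields

$$\Gamma\to\log2.\tag{6}$$

**Empirical minimizer.** Consider $q=\theta\prod_{t=1}^n(\xi-X_t)$. Its lower coefficients satisfy

$$\sum_{i<n}\big(|\operatorname{Re}c_i|+|\operatorname{Im}c_i|\big)\le\sqrt2\,\theta\,2^n<1,$$

so $q$ is a convex combination of $q_1,\dots,q_{4n}$. For this choice $\alpha_0=0$. Each $\psi_{X_t}$ with $t\le n$ is orthogonal to the range of $T_q$, so $Q^*\psi_{X_t}=0$. Hence $\min_{\mathbb G}\hat{\mathcal R}\le5/4$.

Now take any $\alpha$ with $\alpha_0\ge3/4$. The corresponding $q$ has leading coefficient at least $3/4$, and the moduli of its other coefficients sum to at most $1/4$. If a unit vector $f$ is orthogonal to the range of $T_q$, its coefficients therefore satisfy

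$$|f_{j+n}|\le\tfrac13\max_{0\le i<n}|f_{j+i}|\qquad(0\le j<K-n).$$

By induction $|f_j|\le3^{-\lfloor j/n\rfloor}$, so $|f(x)|\le3n/2$ on the unit circle. It follows that $\|(I-\Pi)\psi_x\|\le3n/(2\sqrt K)$. Since $\Pi Q^*=\Pi$, for $x\ne y$ we get

$$
\|\psi_y-Q^*\psi_x\|\ge\|\Pi(\psi_y-\psi_x)\|\ge\sqrt2-3n/\sqrt K.
$$

With probability at least $1-n/K$, consecutive states are all distinct. On this event, every such $\alpha$ has empirical risk at least $2-o(1)>5/4$. Every minimizer then has $\hat\alpha_0<3/4$, and (5) gives $\mathcal E\ge1/64-o(1)$.

By (6), however, (P) asserts that $\mathcal E\le c'\sqrt{(\log2)/N}+o(1)$ with probability at least $1/2$. This is false when $N>(64c')^2$ and $K$ is large.

**Simple spectrum.** To meet the simple spectrum assumption of [1], replace the last $K-n$ eigenvalues by distinct numbers in $(1,1+\zeta)$, the same for all atoms. For fixed $K$, the decoder and its first derivatives change by $O(\zeta)$. For small enough $\zeta$, we still have $M=3$, estimates (5) and (6), and the strict comparison of empirical risks. The contradiction persists. ∎

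### B.3 Two remarks on the original notation

**The bound $M$.** Decoded operators can have larger norm than the atoms. For $T>1$, the atoms $(1,e_1,e_1)$ and $(1,e_2/T,Te_2)$ satisfy (WC) and represent operators of norm one. At $\alpha=(1/2,1/2)$, formula (1) maps the unit vector proportional to $(T,-1)$ to a vector of norm $(T-1/T)/4$. This is why we define $M$ over all of $\mathbb G$. It exceeds the largest atom norm by at most $2L$.

**The sign of the bias.** The bias is described as nonnegative in [1], but a learned dictionary may happen to suit the test system better than the oracle dictionary does. For the trajectory of Appendix B.1, a single learned atom $g=1/2$ and a single oracle atom $g=1$ give a bias of $-3\kappa^2/4$. Our results do not use its sign, and they remain true if the bias is replaced by its positive part.
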